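# How Far Multinomial Thompson Sampling Can Go: Tight Regret Bounds in the Grid Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic bandits with a fixed number of arms and rewards in $[0,1]$. Multinomial TS (Riou and Honda, 2020) rounds the rewards to the grid $\{0,\frac1M,\dots,1\}$ and runs Thompson Sampling with a uniform prior. Its asymptotic regret approaches the optimum as $M$ grows, but the finite-time effect of $M$ was left open. We prove that, for all $M$ and all horizons $T$, its worst-case regret is of order
$$\sqrt T+\min\{M,T\}+T\min\{T^{-1/M},M^{-1/4}\},$$
with constants depending only on the number of arms. This rate rises, falls and rises again in $M$. It is $\sqrt T$ only for $M\le2$, and at least $T^{4/5}$ for every $M\ge5$. We also prove that, when $M$ is chosen from the horizon, the algorithm is asymptotically optimal on all instances with means below 1 if and only if $M\to\infty$ and $M=o(\log\log T)$. Finally, we determine the worst-case rate for every fixed Dirichlet prior on a fixed grid.

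**Keywords:** Thompson Sampling, Multi-armed Bandit Problem, Regret Lower Bounds, Dirichlet Prior

## 1. Introduction

In a multi-armed bandit, an agent repeatedly chooses among unknown reward distributions, and its *regret* is the reward lost by not always choosing the best one. Thompson Sampling (TS) draws a model of each arm from a posterior and plays the arm whose model has the largest mean.

For rewards in $[0,1]$, Riou and Honda (2020) analyzed two versions of TS. Non-parametric TS is asymptotically optimal, but stores every reward. Multinomial TS stores only $M+1$ counts per arm. It is asymptotically optimal for rewards on its grid, and its leading constant is within $O(1/M)$ of the optimum otherwise. They asked for a finite-time bound that clarifies the effect of $M$, and for an account of the effect of the prior.

Earlier work bearing on these questions falls into three groups. The first gives upper bounds. For $M=1$, the worst-case regret with $K$ arms is $O(\sqrt{KT\log T})$ (Agrawal and Goyal, 2013; see Jin et al., 2022, for refinements). The closest work on general $M$ is by Belomestny et al. (2023). They observed that the remainder in the original analysis is exponential in $M$, and obtained an instance-dependent bound free of $M$ for a different prior. This does not tell us whether the exponential term is real, or what the worst-case regret is.

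The second group studies sensitivity to the prior, for Gaussian rewards (Honda and Takemura, 2014) or for two candidate models (Liu and Li, 2016). The third studies how an algorithm becomes committed to one arm. Kalvit and Zeevi (2021) describe the imbalanced behavior of binary TS on identical arms, and Banihashem et al. (2023) analyze failures of greedy agents. Most relevant here, Zhang and Combes (2021) prove lower bounds of the form $T^{1-1/m}$ for TS in combinatorial semi-bandits with decisions of size $m$. Our lower bound for *fixed* $M$ uses their mechanism: an unplayed optimal action needs many sampled coordinates to be favorable at once.

In this paper, we determine the worst-case regret of Multinomial TS for all $M$ and $T$ simultaneously, up to constants depending on $K$. Small grids are already affected. If the rewards are ratings from one to five stars, then $M=4$ and the algorithm is asymptotically optimal, yet its worst-case regret is $\Theta(T^{3/4})$. We also identify the growth rates of $M$ that give asymptotic optimality when all means are below 1. Our lower bounds concern Multinomial TS and its variants with other priors, not Non-parametric TS.

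The main difficulty is the regime of large $M$. Extrapolating $T^{1-1/M}$ suggests linear regret once $M\ge\log T$, and this is false. Commitment to an arm is then practically irreversible, but it is preceded by a long race between the arms, which a clearly inferior arm rarely wins. Both our upper and lower bounds require an analysis of this race.

## 2. Preliminaries

There are $K\ge2$ arms, with distributions $F_k$ on $[0,1]$ and means $\mu_k$. We assume $\mu_1=\mu^*:=\max_k\mu_k$ and write $\Delta_k=\mu^*-\mu_k$. Let $I(t)$ be the arm pulled at round $t$, and $N_k(t)$ the number of pulls of arm $k$ in the first $t$ rounds. The expected regret is $\mathrm E[R_T]=\sum_k\Delta_k\mathrm E[N_k(T)]$.

Every policy has regret at least a constant times $\sqrt T$ on some Bernoulli instance (Auer et al., 2002, proof of Theorem 5.1). Every policy with subpolynomial regret on all instances satisfies (Burnetas and Katehakis, 1996)
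$$\liminf_{T\to\infty}\frac{\mathrm E[R_T]}{\log T}\ge\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_{\inf}(F_k,\mu^*)},\tag{1}$$
where $\mathcal K_{\inf}(F,\mu)=\inf_{G:\mathrm E[G]>\mu}\mathrm{KL}(F\|G)$. For $\mu<1$, Honda and Takemura (2010) showed that
$$\mathcal K_{\inf}(F,\mu)=\max_{\lambda\in[0,1]}\mathrm E_{X\sim F}\log\Big(1+\lambda\frac{\mu-X}{1-\mu}\Big).\tag{2}$$
Both (1) and (2) also hold within the model of distributions on $\{0,\frac1M,\dots,1\}$ (see Riou and Honda, 2020, Section 2 and Appendix I).

## 3. The Algorithm

**Algorithm 1** Multinomial TS (Riou and Honda, 2020)

Set $\alpha^k=(1,\dots,1)\in\mathbb R^{M+1}$ for each arm $k$. At each round $t$:

1. Draw $\pi^k\sim\mathrm{Dir}(\alpha^k)$ independently and set $V_k(t)=\sum_{m=0}^M\frac mM\pi^k_m$.
2. Pull $I(t)=\arg\max_kV_k(t)$.
3. Round the reward at random to an adjacent grid point $m/M$, preserving its mean, and add 1 to $\alpha^{I(t)}_m$.

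We also consider other priors $\mathrm{Dir}(\alpha_0,\dots,\alpha_M)$, common to all arms and with positive parameters. For these we write
$$a=\alpha_M,\qquad b=\sum_{m<M}\alpha_m,\qquad\beta=\max\{b,2\}.$$
The uniform prior of Algorithm 1 has $a=1$ and $b=M$.

Rounding preserves the gaps, so "reward" will mean "rounded reward" unless we say otherwise. We regard the reward sequence of each arm as drawn in advance. We write $s_k$ for the current posterior mean of $V_k$, and $p_k$ for the conditional probability that arm $k$ is pulled next. Unless indicated otherwise, the positive constants $c,C,M_0$ depend only on $K$ and $a$, and $c,C$ may change between occurrences.

## 4. Main Results

Let $\mathcal R(M,T)$ be the supremum of $\mathrm E[R_T]$ for Algorithm 1 over all instances.

**Theorem 1** *For every $K\ge2$ there are $c,C>0$ such that, for all $M,T\ge1$,*
$$c\le\frac{\mathcal R(M,T)}{\sqrt T+\min\{M,T\}+T\min\{T^{-1/M},M^{-1/4}\}}\le C.$$
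*The lower bound already holds for instances with rewards in $\{0,1\}$.*

For large $T$, define $M_*$ by $M_*\log M_*=4\log T$. The theorem gives the following regimes.

| Grid size | Order of $\mathcal R(M,T)$ |
|---|---|
| $M\le2$ | $\sqrt T$ |
| $2\le M\le M_*$ | $T^{1-1/M}$ |
| $M_*\le M\le T^{4/5}$ | $TM^{-1/4}$ |
| $M\ge T^{4/5}$ | $\min\{M,T\}$ |

In particular, $\inf_{M\ge5}\mathcal R(M,T)=\Theta(T^{4/5})$. This order is attained both at $M=5$ and at $M=\lceil T^{4/5}\rceil$.

**Theorem 2** *Fix $K\ge2$, and run Algorithm 1 with grid size $M_T$ when the horizon is $T$. The bound*
$$\limsup_{T\to\infty}\frac{\mathrm E[R_T]}{\log T}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_{\inf}(F_k,\mu^*)}$$
*holds for all unrounded distributions $F_1,\dots,F_K$ on $[0,1]$ with $\mu^*<1$ if and only if $M_T\to\infty$ and $M_T=o(\log\log T)$.*

Thus the exponential remainder belongs to the algorithm, and no sharper analysis can remove it. By Theorem 1, every asymptotically optimal choice of $M_T$ has worst-case regret $T^{1-o(1)}$.

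**Theorem 3** *Fix $K\ge2$, $M$ and a prior $\mathrm{Dir}(\alpha_0,\dots,\alpha_M)$. The worst-case regret of TS with this prior is $\Theta(T^{1-1/\beta})$, with constants depending on $K$ and the prior. The same holds for any prior whose density with respect to this one lies between two positive constants.*

A Dirichlet prior therefore gives $\sqrt T$ regret exactly when $b\le2$. Jeffreys' prior fails this condition for $M\ge5$. The prior of Belomestny et al. (2023, Theorem 2) also fails it, since it puts mass greater than 1 both at zero and on the interior of the grid.

### General Outline of the Proof

For a suboptimal arm $i$ and any level $y$, we use a decomposition similar to that of Riou and Honda (2020):
$$\mathrm E[N_i(T)]\le\underbrace{\mathrm E\sum_{t=1}^T\mathbb 1(I(t)=i,\ V_i(t)>y)}_{\text{(Post-CV)}}+\underbrace{\mathrm E\sum_{t=1}^T\mathbb 1\big(\max_kV_k(t)\le y\big)}_{\text{(Pre-CV)}}.$$
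In the next three propositions, $\epsilon=\Delta_i/3$ and $y=\mu_i+\epsilon=\mu^*-2\epsilon$.

**Proposition 4** *For any Dirichlet prior, if $\epsilon\ge T^{-1/2}$, then $\text{(Post-CV)}\le C(\beta+\sqrt T)/\epsilon$.*

**Proposition 5** *For any Dirichlet prior,*
$$\text{(Pre-CV)}\le C\big(\beta\epsilon^{-\beta}+\sqrt T\,\epsilon^{-\beta/2}\big).$$
*For the uniform prior, if $M\ge2$ and $y\le\frac{M-1}{2M}$, then $\text{(Pre-CV)}\le C(M+\sqrt T)/\epsilon$.*

**Proposition 6** *For the uniform prior, if $M\ge M_0$, $\epsilon\ge M^{-1/4}$ and $y>\frac{M-1}{2M}$, then*
$$\text{(Pre-CV)}\le C\big(M/\epsilon+Te^{-c\epsilon^2\sqrt M}\big).$$

The lower bounds for the uniform prior come from two examples.

**Proposition 7** *There are constants $c_0,C_0>0$ such that the following holds for $M\ge M_0$ and $T\ge C_0M$. Let arms $1,\dots,K-1$ always pay 1, and let arm $K$ be Bernoulli with mean $1-\delta$, where $\delta=c_0\min\{T^{-1/M},M^{-1/4}\}$. Then $\mathrm E[R_T]\ge c\delta T$.*

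**Proposition 8** *If arm 1 is Bernoulli with mean $1/8$ and the other arms always pay 0, then $\mathrm E[R_T]\ge c\min\{M,T\}$ for all $M$ and $T$.*

The intuition for the exponent $1/4$ is as follows. Initially each $V_k$ fluctuates on the scale $M^{-1/2}$, and a good reward raises it by about $1/M$. Pulls therefore reinforce one another over about $\sqrt M$ rounds. During that time, chance creates a lead of about $M^{1/4}$ pulls, while a gap $\Delta$ is worth about $\Delta\sqrt M$ pulls. An inferior arm can thus win when $\Delta\lesssim M^{-1/4}$. If its mean is $1-\delta$, it then keeps its place for roughly $\delta^{-M}$ rounds.

## 5. Conclusion

For a fixed number of arms, we determined the worst-case regret of Multinomial TS up to constants, jointly in the grid size and the horizon. We also characterized the grid sizes that give asymptotic optimality when all means are below 1. With the uniform prior, no choice of grid gives both this optimality and worst-case regret $O(T^\gamma)$ with $\gamma<1$.

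We did not optimize the dependence on $K$, and the joint rate in $K$, $M$ and $T$ remains open. So does a version of Theorem 3 that is uniform over priors.

## Appendix A. Proofs of Propositions 4 and 5

The technical Lemmas 10–12 used below are proved in Appendices F–H, independently of Appendices A–E.

### A.1. Bounding (Post-CV)

Let $P_n$ be the probability that $V_i>y$ after $n$ pulls, given the rewards of arm $i$. Fix $\kappa>0$. Rounds in which the current $P_n$ is at most $\kappa$ contribute at most $\kappa T$, and every other value of $n$ contributes at most one pull. Hence, for any $y$,
$$\text{(Post-CV)}\le\kappa T+\sum_{n\ge0}P(P_n>\kappa).\tag{3}$$
Take $\kappa=1/(T\epsilon^2)\le1$. By Markov's inequality and Lemma 10(b), this is at most
$$\epsilon^{-2}+1+\frac{3(a+b)}\epsilon+\sum_{n\ge0}\min\{1,4T\epsilon^2e^{-n\epsilon^2/36}\}\le C\Big(\frac\beta\epsilon+\frac{1+\log(T\epsilon^2)}{\epsilon^2}\Big).$$
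We conclude with $1+\log x\le2\sqrt x$. ■

### A.2. Bounding (Pre-CV)

This part uses only $y=\mu^*-2\epsilon$ and $0<\epsilon\le1/3$. Now let $P_n$ be the probability that $V_1>y$ after $n$ pulls, given the rewards of arm 1.

We begin with the standard waiting-time argument (see Riou and Honda, 2020, Appendix B.2). Consider the rounds in which arm 1 has $n$ previous pulls and all other samples are at most $y$. The first such round with $V_1>y$ ends this stage, and the conditional expected number of earlier such rounds is at most $1/P_n-1$. Thus
$$\text{(Pre-CV)}\le\mathrm E\min\Big\{T,\sum_{n\ge0}(1/P_n-1)\Big\}.\tag{4}$$

By the aggregation property of Dirichlet distributions, $V_1$ has the law of $BU+(1-B)W_n$, where the following variables are independent given the rewards:

- $B\sim\mathrm{Beta}(b,n+a)$;
- $U$ is the average of the grid points below 1 with weights $\mathrm{Dir}(\alpha_0,\dots,\alpha_{M-1})$;
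- $W_n$ is the average of the point 1 and the $n$ rewards with weights $\mathrm{Dir}(a,1,\dots,1)$.

Let $r_n$ be the conditional probability that $W_n>\mu^*-\epsilon$, so that $r_0=1$. Let $q_n=P(\mathrm{Beta}(\beta,n+a)<\epsilon)$, which is nondecreasing in $n$ and at most $P(B<\epsilon)$. Since $BU+(1-B)W_n\ge W_n-B$, we have $P_n\ge q_nr_n$. Therefore
$$1/P_n-1\le(1/q_n-1)+q_n^{-1}(1/r_n-1).\tag{5}$$
Group the last terms into dyadic blocks, apply $\min\{T,x\}\le\sqrt{Tx}$ to each block, and use Lemma 12(a):
$$\text{(Pre-CV)}\le\sum_{n\ge0}(1/q_n-1)+C\sqrt T\sum_{m=1,2,4,\dots}\sqrt{m/q_m}\;e^{-cm\epsilon^2}.\tag{6}$$

For $n\ge1$,
$$q_n\ge P(\mathrm{Beta}(\beta,n)<\epsilon)=\epsilon^\beta\sum_{j<n}\binom{\beta+j-1}{j}(1-\epsilon)^j.$$
The right side is the distribution function, at $n-1$, of a negative binomial variable with mean at most $\beta/\epsilon$. Hence $\sum_{n\ge0}(1-q_n)\le1+\beta/\epsilon$.

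For $j\le1/\epsilon$, the binomial coefficient is at least $j+1$ and $(1-\epsilon)^j\ge1/4$. Together with monotonicity, this gives
$$1/q_n\le8\epsilon^{-\beta}(n^{-2}+\epsilon^2)\qquad(n\ge1).$$
Also $q_0\ge\epsilon^\beta$ if $a\ge1$. If $a<1$, the density of $\mathrm{Beta}(\beta,a)$ is at least $ax^{\beta-1}$, so $q_0\ge a\epsilon^\beta/\beta$. These estimates bound the two sums in (6) by $C\beta\epsilon^{-\beta}$ and $C\epsilon^{-\beta/2}$, which proves the first claim.

For the uniform prior, $U$ is symmetric about $\frac{M-1}{2M}$. If $y\le\frac{M-1}{2M}$, then $P(U\ge y)\ge1/2$, so $P_n\ge r_n/2$. We may therefore replace $q_n$ by $\max\{q_n,1/2\}$ in (6). The two sums are then at most $CM/\epsilon$ and $C/\epsilon$. ■

## Appendix B. Proof of Proposition 6

### B.1. Separating the Arms

The interval $[y+\epsilon,\mu^*]$ has length $\epsilon$ and lies in $[1/2,1]$. It contains an open interval $(\theta-2g,\theta+2g)$, with $g=\epsilon/(4K)$, that contains no arm's mean. Call an arm *high* if its mean exceeds $\theta$, and *low* otherwise. Set
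$$\eta=g/(4K),\qquad\tau=c_1\sqrt M,$$
where the constant $c_1\in(0,1]$ is chosen below.

Let $S_k(n)$ be the sum of the first $n$ rewards of arm $k$. By Lemma 10(c), except with probability $Ke^{-g^2\tau/4}$, we have for all $n$
$$S_k(n)\ge(\theta+g)n-g\tau\quad(k\text{ high}),\qquad S_k(n)\le(\theta-g)n+g\tau\quad(k\text{ low}).$$
Condition on reward sequences satisfying these inequalities.

### B.2. No Low Arm Takes the Lead

After $t$ rounds, let $j$ be a most pulled high arm and let $n_*=N_j(t)$. For each low arm $k$, define
$$Y_k(t)=n_*+\eta(t+\tau)-N_k(t).$$
Suppose all $Y_k(t)$ are nonnegative. Then $t\le Kn_*+K\eta(t+\tau)$, so $t+\tau\le2(Kn_*+\tau)$. In particular, $\eta(t+\tau)\le gn_*/2+g\tau$.

Write $h(n)=n/(n+M+1)$. For a low arm $k$ we obtain
$$\begin{aligned}h(N_k(t))&\le(1+g/2)h(n_*)+g\tau/M,\\ s_k-\tfrac12&\le(\theta-\tfrac12)h(N_k(t))+g\tau/M,\\ s_j-\tfrac12&\ge(\theta-\tfrac12+g)h(n_*)-g\tau/M.\end{aligned}$$
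Since $0\le\theta-\frac12\le1$, it follows that
$$s_j-s_k\ge gh(n_*)/2-3g\tau/M.\tag{7}$$

We claim that $p_k-p_j\le\eta/2$. Recall that $g\ge M^{-1/4}/(4K)$, and take $M_0$ large enough that $72K\tau\le M$.

- If $t\le72K\tau$, then (7) and Lemma 11(b) give $p_k-p_j\le C(c_1g+M^{-1/2})$. This is at most $\eta/2$ for small $c_1$ and large $M_0$.
- If $t>72K\tau$, then $n_*\ge t/(3K)$. With $v=\min\{1,t/M\}$, we have $h(n_*)\ge v/(6K)$ and $\tau/M\le v/(72K)$. So (7) gives $s_j-s_k\ge gv/(24K)\ge M^{-1/3}v$ for large $M_0$. Lemma 11(a) yields $p_k-p_j\le CM^{-1/2}\le\eta/2$.

Pulling $j$ increases $n_*$ by one, and $n_*$ never decreases. So each $Y_k$ has drift at least $\eta/2$ until one of them becomes negative. Since $Y_k(0)=\eta\tau$, Lemma 10(c) shows that this ever happens with probability at most $Ke^{-\eta^2\tau/8}$.

### B.3. Bounding (Pre-CV)

Suppose $t\ge CM/\epsilon$, for a large enough $C$, and all $Y_k(t)\ge0$. Then $n_*\ge t/(3K)$, and
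$$s_j-\theta\ge\frac{gn_*-g\tau-(M+1)}{n_*+M+1}\ge0.$$
Since $\theta\ge y+\epsilon$, Lemma 10(a) bounds the conditional probability of $V_j(t+1)\le y$ by $2e^{-t\epsilon^2/(12K)}$. These bounds sum to at most $C/\epsilon^2\le CM/\epsilon$. The earlier rounds contribute at most $CM/\epsilon$, and the two exceptional events contribute at most $CTe^{-c\epsilon^2\sqrt M}$. ■

## Appendix C. Proofs of Propositions 7 and 8

### C.1. Keeping the Lead

Let arm $K$ be Bernoulli with mean $1-\delta$, and let $Z_n$ count the zeros among its first $n$ rewards. Call its reward sequence *regular* if $Z_n\le2\delta n$ for all $n$. By Lemma 10(d), this has probability at least $1/2$. Conditioning on such an event is also used by Banihashem et al. (2023).

**Lemma 9** *Consider a Dirichlet prior with $b\ge2$. Let $L\ge1$, $A=\lceil432KL^2\rceil$ and $\delta\le T^{-1/b}/(16KL)$, and fix a regular sequence. Suppose that at some time arm $K$ has at least $Ab$ pulls, and that the posterior of every other arm $j$ satisfies $P(1-V_j\le x)\le(Lx)^b$ for all $x\ge0$. Then, with conditional probability at least $1/2$, arm $K$ is pulled in each of the next $T$ rounds.*

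**Proof** After $n$ pulls, $1-V_K$ is at most the total weight of the points below 1, which is $\mathrm{Beta}(b+Z_n,a+n-Z_n)$. The moment of order $k=\lceil b\rceil$ of this weight is at most $((b+k+Z_n)/n)^k$. By Jensen's inequality, $\mathrm E(1-V_K)^b\le(3b/n+2\delta)^b$.

As long as the other posteriors are unchanged, another arm is therefore pulled with probability at most
$$KL^b(3b/n+2\delta)^b\le K(6Lb/n)^b+K(4L\delta)^b.$$
The first terms, summed over $n\ge Ab$, give at most $K(6L/A)^b(1+\frac{Ab}{b-1})\le108KL^2/A\le1/4$. The second terms, summed over $T$ rounds, give at most $1/4$. ■

For the uniform prior, the tail condition holds with $L=11$ for any arm that has been pulled $m\le M$ times, always with reward 1. Indeed, the density of $(\pi_0,\dots,\pi_{M-1})$ is at most $(M+m)!/m!$. The region $\{\pi\ge0:\sum_{l<M}(1-l/M)\pi_l\le x\}$ has volume $(Mx)^M/(M!)^2$. Hence
$$P(1-V_j\le x)\le\binom{M+m}{M}\frac{(Mx)^M}{M!}\le(4ex)^M.$$

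### C.2. Proof of Proposition 7

Take $L=11$ and $A$ as in Lemma 9. Set $D=A+2$, $C_0=2D$ and $c_0=1/(8D)\le1/(176K)$. Define
$$\eta=M^{-1/4},\qquad\tau=\lceil\Lambda\sqrt M\rceil,\qquad t_1=\lfloor M^{7/8}\rfloor,\qquad t_2=(A+1)M.$$
The constant $\Lambda\ge1$ is fixed in Step 2, and $M_0$ is chosen after it. Condition on a regular sequence.

For $j<K$, let $\ell_j(t)=N_K(t)-N_j(t)$. A direct computation gives
$$s_K-s_j=\frac1{N_K+M+1}\Big(\frac{(M+1)\ell_j}{2(N_j+M+1)}-Z_{N_K}\Big).\tag{8}$$
Since $\delta\le\eta/(8D)$,
$$t\le t_2\ \text{ and }\ \ell_j(t)\ge\eta t\quad\Longrightarrow\quad s_K-s_j\ge\frac{\eta t}{8D^2M}.\tag{9}$$

*Step 1: a lead appears.* Let $\mathcal A$ be the event that all counts stay within $4\eta\tau$ of one another up to time $\tau$, and that $\ell_j(\tau)\ge2\eta\tau$ for all $j<K$. While the first condition holds, (8) and Lemma 11(b) give $|p_k-1/K|\le C_\Lambda M^{-1/4}$ for all $k$.

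Let $P$ be the law of the first $\tau$ actions. Let $Q$ be their law when arms are chosen uniformly until that condition fails, and by the algorithm afterwards. By the chain rule,
$$\mathrm{KL}(Q\|P)\le C_\Lambda\tau M^{-1/2}\le C'_\Lambda.$$
Under uniform choices, Donsker's theorem shows that the path of $(\ell_j/\sqrt\tau)_{j<K}$ converges to a nondegenerate Brownian motion. Since $\eta\sqrt\tau\to\sqrt\Lambda$, the event $\mathcal A$ contains a fixed neighborhood of the straight path ending at $(3\sqrt\Lambda,\dots,3\sqrt\Lambda)$. So $Q(\mathcal A)\ge c_\Lambda$ for large $M$. The data-processing inequality gives
$$Q(\mathcal A)\log\frac1{P(\mathcal A)}\le\mathrm{KL}(Q\|P)+\log2,$$
and hence $P(\mathcal A)\ge c'_\Lambda>0$.

*Step 2: the lead grows.* Let $Y_j(t)=\ell_j(t)-\eta t$, so that $Y_j(\tau)\ge\eta\tau$ on $\mathcal A$. If $\tau\le t\le t_1$ and all $Y_j(t)\ge0$, then (9) and Lemma 11(c) give
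$$p_K-p_j\ge c\min\{1,tM^{-3/4}\}-Ct/M,$$
with $c,C$ independent of $\Lambda$. In this range, $t/M\le M^{-1/8}\min\{1,tM^{-3/4}\}$. Thus $p_K-p_j\ge\frac c2\min\{1,\Lambda\eta\}\ge2\eta$ when $\Lambda\ge4/c$ and $M$ is large.

Each $Y_j$ then has drift at least $\eta$. By Lemma 10(c), one of them becomes negative by time $t_1$ with conditional probability at most $Ke^{-\eta^2\tau/4}\le Ke^{-\Lambda/4}$. Fix $\Lambda\ge4/c$ so that this is at most $1/2$.

*Step 3: the other arms are abandoned.* If $t_1\le t\le t_2$ and all $Y_j(t)\ge0$, then (9) gives $s_K-s_j\ge cM^{-3/8}$. By Lemma 10(a), another arm is pulled with probability at most $2Ke^{-cM^{1/4}}$. Pulling arm $K$ keeps all $Y_j$ nonnegative. So, for large $M$, only arm $K$ is pulled in rounds $t_1+1,\dots,t_2$ with conditional probability at least $1/2$.

At that point, arm $K$ has at least $AM$ pulls and every other arm has at most $M$. By Lemma 9, with conditional probability at least $1/2$, arm $K$ receives all the remaining $T-t_2\ge T/2$ pulls. Multiplying the probabilities gives $\mathrm E[R_T]\ge c\delta T$. ■

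### C.3. Proof of Proposition 8

By Lemma 10(d), with probability at least $1/2$, the first $n$ rewards of arm 1 sum to at most $n/4$ for all $n$. Condition on such a sequence, and let $D_t=t-N_1(t)$. If $t\le M$ and $D_t\le t/5$, then $N_2\le N_1/4$, and
$$s_1\le\frac12-\frac{N_1}{8(M+1)}\le\frac12-\frac{N_2}{2(M+1)}\le s_2.$$
Dirichlet laws with parameters at least 1 are log-concave, and hence so is $V_2-V_1$. By Lemma 10(e), a suboptimal arm is pulled next with probability at least $1/e$.

Let $m=\min\{M,T\}$. If $P(D_m>m/10)\ge1/2$, then $\mathrm E[D_m]\ge m/20$. Otherwise $P(D_t\le t/5)\ge1/2$ for all $m/2\le t<m$, so $\mathrm E[D_m]\ge\lfloor m/2\rfloor/(2e)$. The case $m=1$ follows from $\mathrm E[D_1]\ge1/2$. ■

## Appendix D. Proofs of Theorems 1 and 3

### D.1. Proof of Theorem 3

Fix a suboptimal arm $i$. If $\epsilon\le2T^{-1/\beta}$, it contributes at most $6T^{1-1/\beta}$ to the regret. Otherwise, both $\beta\epsilon^{1-\beta}$ and $\sqrt T\epsilon^{1-\beta/2}$ are at most $T^{1-1/\beta}$. Propositions 4 and 5 therefore give
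$$\mathrm E[R_T]\le C\big(\beta+T^{1-1/\beta}\big),\tag{10}$$
with $C$ depending only on $K$ and $a$.

For $b\le2$, the matching lower bound is the general $\sqrt T$ bound. For $b>2$, let arm $K$ be Bernoulli with mean $1-\delta$, and let the others always pay 1. An unplayed arm satisfies $1-V_j\ge B/M$ with $B\sim\mathrm{Beta}(b,a)$. So the tail condition of Lemma 9 holds for some $L$ depending on the prior.

Let $n_0=\lceil Ab\rceil$ and $\delta=T^{-1/b}/(16KLn_0)$. A regular sequence then begins with $n_0$ ones. Observing a 1 increases a sample stochastically, so arm $K$ receives the first $n_0$ pulls with probability at least $K^{-n_0}$. Lemma 9 gives $\mathrm E[R_T]\ge K^{-n_0}\delta T/4$.

Finally, consider a prior with bounded density ratio. There is $H\ge1$ such that each posterior has density in $[1/H,H]$ with respect to the corresponding Dirichlet posterior. This multiplies $P_n$ in (3) by at most $H$, and $(1-P_n)/P_n$ in (4) by at most $H^2$, so the upper bound persists. In the lower bound, each initial pull has probability at least $H^{-K}/K$, and the proof of Lemma 9 applies with $HL$ in place of $L$. ■

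### D.2. Proof of Theorem 1

We first show that
$$\mathrm E[R_T]\le C\big(M+\sqrt T+TM^{-1/4}\big).\tag{11}$$
This is immediate for $M<M_0$, and for the contribution of arms with $\epsilon\le\max\{M^{-1/4},T^{-1/2}\}$. For the other arms it follows from Propositions 4–6, since $\epsilon e^{-c\epsilon^2\sqrt M}\le CM^{-1/4}$. Taking the smallest of (10), (11) and $T$ proves the upper bound.

For the lower bound, it suffices to treat the three terms separately. The first is the general $\sqrt T$ bound, and the second is Proposition 8. For the third, use Proposition 7 when $M\ge M_0$ and $T\ge C_0M$. When $T<C_0M$, Proposition 8 already gives $cT$. The finitely many values $M<M_0$ are covered by Theorem 3. All these instances have rewards in $\{0,1\}$. ■

## Appendix E. Proof of Theorem 2

We write $M=M_T$. Here the $O(\cdot)$ terms may depend on the instance and on the fixed parameters.

### E.1. Sufficiency

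Fix a suboptimal arm $i$ and $0<J<\mathcal K_{\inf}(F_i,\mu^*)$. By (2) and concavity in $\lambda$, and then continuity in $y$, we can choose $\lambda\in(0,1)$ and $\epsilon\in(0,\Delta_i/3]$ such that, with $y=\mu^*-2\epsilon$,
$$\phi(x)=\log\Big(1+\lambda\frac{y-x}{1-y}\Big)\quad\text{satisfies}\quad\mathrm E_{F_i}[\phi]>J.$$
The function $\phi$ is bounded and Lipschitz on $[0,1]$. Since $M\to\infty$, its mean under the rounded law eventually exceeds $J$ by a fixed margin.

Represent the Dirichlet weights by independent unit exponentials $\xi_l$. Then $V_i>y$ means $\xi_0>S:=\sum_l\xi_l(y-x_l)/(1-y)$, where $x_l$ runs over the $n$ rounded rewards $X_l$ and the $M$ grid points below 1. Thus
$$P_n\le\mathrm E[e^{-\lambda S}\mid X]\le(1-\lambda)^{-M}\exp\Big(-\sum_{l\le n}\phi(X_l)\Big).$$
By Hoeffding's inequality, $\sum_nP(\sum_{l\le n}\phi(X_l)<nJ)=O(1)$. So (3) with $\kappa=1/T$ gives $\text{(Post-CV)}\le(\log T)/J+O(M)$.

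By (4), (5), the bounds on $q_n$ and Lemma 12(b),
$$\text{(Pre-CV)}=O(M\epsilon^{-M})=(\log T)^{o(1)}.$$
Letting $J$ increase to $\mathcal K_{\inf}(F_i,\mu^*)$ proves the bound.

### E.2. Necessity

Assume that the bound holds on every instance with $\mu^*<1$. Proposition 8 gives $M_T=O(\log T)$.

Suppose $M_T$ equals a constant $M$ along a subsequence. Let arm 1 be Bernoulli with mean $3/4$, and let the other arms have constant unrounded reward $1/(2M)$. After rounding, those arms are uniform on $\{0,1/M\}$. For this rounded law, the maximizer in (2) is positive. The strict Jensen inequality then shows that rounding strictly decreases $\mathcal K_{\inf}$.

With fixed $M$, the algorithm has $O(\log T)$ regret on grid instances (Riou and Honda, 2020, Theorem 4). So (1) applies to the rounded instance, and contradicts the assumed bound. Hence $M_T\to\infty$.

Now suppose $M_T\ge\gamma\log\log T$ along a subsequence, for some $\gamma>0$. Set
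$$\delta=\frac{e^{-1-2/\gamma}}{176K},\qquad T'=\min\big\{T,\lfloor e^{(1+2/\gamma)M}\rfloor\big\},\qquad n_0=\lceil M^{3/4}\rceil.$$
Consider the fixed Bernoulli instance in which arm $K$ has mean $1-\delta$ and the others have mean $1-\delta/2$. With probability at least $2^{-n_0-1}$, the sequence of arm $K$ begins with $n_0$ ones and is regular. Given such a sequence, arm $K$ receives the first $n_0$ pulls with probability at least $K^{-n_0}$.

From then on, $s_K\ge\frac12+cM^{-1/4}$, while unplayed arms have $s_j=\frac12$. Take $A$ from Lemma 9 with $L=11$. By Lemma 10(a), for large $M$, arm $K$ receives all further pulls up to round $AM$ with probability at least $1/2$. Lemma 9 now applies with horizon $T'$, giving
$$\mathrm E[R_T]\ge\frac\delta2e^{-CM^{3/4}}T'.$$
Since $\gamma\log\log T\le M=O(\log T)$, the right side eventually exceeds $(\log T)^2$. This is a contradiction. ■

## Appendix F. Elementary Bounds

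**Lemma 10**

*(a) Let $V$ be a Dirichlet average of points in $[0,1]$, with mean $s$ and parameters summing to $N$. Then $P(|V-s|\ge x)\le2e^{-Nx^2/4}$ for $x\ge0$.*

*(b) The sample of an arm with mean $\mu$, based on its first $n\ge3(a+b)/\epsilon$ rewards, satisfies $P(|V-\mu|\ge\epsilon)\le4e^{-n\epsilon^2/36}$. This includes the case $b=0$.*

*(c) Let $Y$ be an adapted process with $Y(0)\ge y_0\ge0$ and increments in $[-2,2]$. Suppose the increments have conditional mean at least $\gamma\in(0,1]$ before a stopping time. Then $Y$ becomes negative by that time with probability at most $e^{-\gamma y_0/4}$.*

*(d) For i.i.d. nonnegative variables with mean $\delta>0$, all running averages are at most $2\delta$ with probability at least $1/2$.*

*(e) A real log-concave variable lies on each side of its mean with probability at least $1/e$. If it has mean 0 and variance 1, its density is bounded below by an absolute positive constant on $[-1/9,1/9]$.*

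**Proof** For (a), represent the weights by independent Gamma variables $G_l$. Chernoff's bound and $-\log(1-u)\le u+u^2$ for $|u|\le1/2$ give, when $s+x\le1$ and $0\le\lambda\le1/2$,
$$P\Big(\sum_lG_l(x_l-s-x)\ge0\Big)\le e^{N(\lambda^2-\lambda x)}.$$
Take $\lambda=x/2$. The lower tail is symmetric.

For (b), the posterior mean is within $\epsilon/3$ of the empirical mean, so (a) and Hoeffding's inequality apply. For (c), the inequality $e^u\le1+u+u^2$ for $|u|\le1/2$ makes the stopped process $e^{-\gamma Y/4}$ a supermartingale. Part (d) is the maximal inequality for the reverse martingale of averages. Part (e) is from Lovász and Vempala (2007, Lemma 5.4 and Theorem 5.14). ■

## Appendix G. Bounds for Selection Probabilities

**Lemma 11** *For the uniform prior, after any history of $t$ rounds, the following hold for distinct arms $i,j$.*

*(a) If $s_j-s_i\ge M^{-1/3}\min\{1,t/M\}$, then $p_i-p_j\le CM^{-1/2}$.*

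*(b) If $t\le M$, then $p_i-p_j\le C\big(\sqrt M(s_i-s_j)_++t/M+M^{-1/2}\big)$.*

*(c) If $t\le M$ and $s_j=\max_ks_k$, then $p_j-p_i\ge c\min\{1,\sqrt M(s_j-s_i)\}-C(t/M+M^{-1/2})$.*

**Proof** *Normal approximation.* An arm with $n$ pulls has sample $V=\sum_l\xi_lx_l/\sum_l\xi_l$. Here the $\xi_l$ are independent unit exponentials, and the $N=n+M+1$ points $x_l$ consist of the grid and the rewards. Let $s$ be their mean, $Q=\sum_l(x_l-s)^2$ and $\sigma=\sqrt Q/N$. Write $Q_0,\sigma_0$ for the values at $n=0$.

We have $(M+1)/12\le Q_0\le Q\le Q_0+n/4$ and $\sigma\le M^{-1/2}$. Hence $\sigma_0$ is of order $M^{-1/2}$, and
$$|\sigma-\sigma_0|\le CM^{-1/2}\min\{1,n/M\}.\tag{12}$$
For $y\in[0,1]$, apply the Berry–Esseen theorem to $\sum_l\xi_l(x_l-y)$. Its mean is $N(s-y)$, its variance is $Q+N(s-y)^2$, and its coefficients lie in $[-1,1]$. With $z=(y-s)/\sigma$, we get
$$\Big|P(V\le y)-\Phi\Big(\frac z{\sqrt{1+z^2/N}}\Big)\Big|\le CM^{-1/2}.$$
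Replacing the argument of $\Phi$ by $z$ costs at most $C/N$. This follows from the mean value theorem when $z^2\le N$, and from the normal tail bound otherwise. The estimate extends to all real $y$ by monotonicity.

Given all samples but one, the event that a specified arm wins is empty or a half-line in the remaining sample. We may therefore replace the samples, one at a time, by independent $\mathcal N(s_k,\sigma_k^2)$ variables. This changes each $p_k$ by at most $CM^{-1/2}$.

*Comparison.* Suppose two samples have continuous distribution functions with $G_j\le G_i+\omega$ everywhere. Let $G$ be the distribution function of the maximum of the other samples, with $G=1$ if $K=2$. Since $GG_i$ is nondecreasing with values in $[0,1]$,
$$p_i=\mathrm E[(GG_j)(V_i)]\le\mathrm E[(GG_i)(V_i)]+\omega\le\mathrm E[(GG_i)(V_j)]+2\omega=p_j+2\omega.\tag{13}$$

For (a), let $\zeta$ be standard normal. By (12), we have $s_j+\sigma_j\zeta\ge s_i+\sigma_i\zeta$ unless $|\zeta|>cM^{1/6}$. So (13) applies with $\omega=2e^{-cM^{1/3}}\le CM^{-1/2}$.

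For (b) and (c), replace every $\sigma_k$ by $\sigma_0$. By (12), this costs at most $Ct/M$ in total variation. Then (b) follows from (13) with $\omega=(s_i-s_j)_+/\sigma_0$.

For (c), write the samples as $s_k+\sigma_0\zeta_k$ and put $u=(s_j-s_i)/\sigma_0$. Raise $s_i$ to $s_j$. This makes $p_i$ and $p_j$ equal, and it does not decrease $p_i$. It decreases $p_j$ by at least
$$P\big(0<\zeta_j<1,\ \ \zeta_j<\zeta_i<\zeta_j+\min\{u,1\},\ \ \zeta_k<0\text{ for }k\ne i,j\big)\ge c\min\{u,1\}.\qquad■$$

## Appendix H. Bounds for Waiting Times

Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $0<\epsilon\le1/3$. Let $W_n$ be the average of $(1,X_1,\dots,X_n)$ with weights $\mathrm{Dir}(a,1,\dots,1)$, and set $r_n=P(W_n>\mu-\epsilon\mid X)$.

**Lemma 12** *Uniformly over the law of $X_1$:*

*(a) $\mathrm E\big[\big(\sum_{n=m}^{2m-1}(1/r_n-1)\big)^{1/2}\big]\le C\sqrt m\,e^{-cm\epsilon^2}$ for all $m\ge1$;*

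*(b) if $a=1$, then $\sum_n\mathrm E[1/r_n-1]$ is bounded by a finite constant depending only on $\epsilon$.*

Part (b) is essentially contained in Riou and Honda (2020, Appendix D.2). We prove it to make the uniformity explicit. Step 1 is related to the Dirichlet tail bounds of that paper and of Belomestny et al. (2023).

**Proof** We may assume $\mu\ge\epsilon$, since otherwise $r_n=1$. Define
$$w_l=\frac{\mu-\epsilon-X_l}{1-\mu+\epsilon},\qquad\Pi_n(\lambda)=\prod_{l\le n}(1+\lambda w_l),\qquad f_n=\max_{\lambda\in[0,1]}\log\Pi_n(\lambda).$$
Then $-1\le w_l\le1/\epsilon$ and $\mathrm E[w_l]\le-\epsilon$. Lemma 10(b) with $b=0$ gives $\mathrm E[1-r_n]\le Ce^{-n\epsilon^2/36}$ for all $n$.

*Step 1: a lower bound on $r_n$.* Fix the rewards and let $S=\sum_{l\le n}\xi_lw_l$, with independent unit exponentials $\xi_l$. Then $r_n=P(G>S)$ for an independent $G\sim\mathrm{Gamma}(a)$. We claim that
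$$\mathrm E[e^{-S_+}]\ge ce^{-f_n}/(1+f_n).\tag{14}$$
This is clear if all $w_l$ vanish. Otherwise, let $\lambda$ attain $f_n$, and let $\mathrm E_\lambda$ denote expectation when $\xi_l$ has rate $1+\lambda w_l>0$. Then
$$\mathrm E[e^{-S_+}]=e^{-f_n}\mathrm E_\lambda[e^{\lambda S-S_+}].$$
Under the new law, $S$ is log-concave with mean $(\log\Pi_n)'(\lambda)$. This mean is nonpositive if $\lambda=0$ and nonnegative if $\lambda=1$. In both cases, Lemma 10(e) bounds the last expectation below by $1/e$.

If $0<\lambda<1$, put $u_l=\lambda w_l/(1+\lambda w_l)$. Then $\lambda S$ has mean $\sum_lu_l=0$ and variance $\sum_lu_l^2$, and
$$f_n=\sum_l\big(-\log(1-u_l)-u_l\big)\ge\frac14\sum_l\min\{u_l^2,|u_l|\}.$$
So the standard deviation of $\lambda S$ is at most $2\sqrt{f_n}+4f_n$. By Lemma 10(e), $\lambda S\in[-1,0]$ with probability at least $c/(1+f_n)$. This proves (14).

For $a=1$, the left side of (14) equals $r_n$. For general $a$, we have $P(G>x)\ge ce^{-1.01x}$ for $x\ge0$. Jensen's inequality and (14) then give
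$$r_n\ge ce^{-1.02f_n}.\tag{15}$$

*Step 2: a maximal inequality.* We show that, for $x\ge1$,
$$P\Big(\max_{m\le n\le2m}f_n\ge x\Big)\le Ce^{-3x/5}.\tag{16}$$
Replacing $w_l$ by $w_l-\mathrm E[w_l]$ can only increase $f_n$. So in this step we may assume that each $\Pi_n(\lambda)$ is a nonnegative martingale with mean 1.

The function $H(\lambda)=1-\mathrm E\sqrt{1+\lambda w_1}$ is nonnegative and convex, with $H(0)=0$. Set $\lambda_k=(3/4)^k$ and $h_k=mH(\lambda_k)$ for $k\ge0$, so that $h_{k+1}\le\frac34h_k$. By concavity of $\log\Pi_n$, if $f_n\ge x$ then $\Pi_n(\lambda_k)\ge z:=e^{3x/4}>2$ for some $k$.

Since $\mathrm E\sqrt{\Pi_n(\lambda)}=(1-H(\lambda))^n$, the Cauchy–Schwarz and Hölder inequalities give
$$\mathrm E|\Pi_{2m}(\lambda_k)-1|\le4\sqrt{h_k},\qquad\mathrm E[\Pi_m(\lambda_k)^{4/5}]\le e^{-2h_k/5}.$$
Apply the maximal inequalities to the submartingale $|\Pi_n-1|$ and to the supermartingale $\Pi_n^{4/5}$:
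$$P\Big(\max_{m\le n\le2m}\Pi_n(\lambda_k)\ge z\Big)\le z^{-4/5}\min\{8\sqrt{h_k},\,e^{-2h_k/5}\}.$$
The $h_k$ decrease at least geometrically, so the sum of these minima is bounded by an absolute constant. This proves (16).

*Step 3: proof of (a).* Let $r=\min_{m\le n<2m}r_n$ and $\bar d=\frac1m\sum_{n=m}^{2m-1}(1-r_n)\in[0,1]$. The sum in (a) is at most $m\bar d/r$. By (15) and (16), $\mathrm E[r^{-11/20}]\le C$. Hölder's inequality gives
$$\mathrm E\sqrt{m\bar d/r}\le\sqrt m\,\big(\mathrm E[r^{-11/20}]\big)^{10/11}\big(\mathrm E[\bar d]\big)^{1/11}\le C\sqrt m\,e^{-cm\epsilon^2}.$$

*Step 4: proof of (b).* Let $\bar\lambda=\epsilon^3/72$ and $n\ge1$. For $\lambda\le\bar\lambda$, we have $\Pi_n(\lambda)\le e^{n\epsilon^2/72}$. Round any larger $\lambda$ down to a point $\lambda'$ of the grid $\bar\lambda(1+k/n)$, $k\ge0$. Since $1+\lambda'w\ge(\lambda'/\lambda)(1+\lambda w)$, we have $\Pi_n(\lambda)\le e\,\Pi_n(\lambda')$.

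There are at most $n/\bar\lambda$ grid points in $[\bar\lambda,1]$, and each satisfies $\mathrm E[\Pi_n(\lambda')]\le e^{-n\bar\lambda\epsilon}$. Using (14) and $f_n\le n/\epsilon$, we obtain
$$\mathrm E[1/r_n-1]\le C\Big(1+\frac n\epsilon\Big)\mathrm E[(1-r_n)e^{f_n}]\le C\Big(1+\frac n\epsilon\Big)\Big(e^{-n\epsilon^2/72}+\frac n{\bar\lambda}e^{-n\bar\lambda\epsilon}\Big),$$
which is summable in $n$. ■
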